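# The Landau–Widom Truncation Rule under an Unknown Sampling Law and under Random Columns

Claude

*Autonomous unpublished manuscript*

**Abstract**— Ben Saber and Karoui proposed a truncated kernel ridge regression (TKRR) estimator that keeps the first $N$ columns of a random Gram matrix. For the Sinc kernel of bandwidth $c$, they choose $N$ by the Landau–Widom formula, which gives $2c/\pi+O(\log c)$ at a fixed accuracy. That formula assumes the uniform law and an optimal subspace. We ask what becomes of its second term when either assumption is removed. If the sampling law is arbitrary, we show that the largest number of degrees of freedom is
$$\frac{2c}{\pi}+\frac{\log^2c}{2\pi^2}-\frac{2}{\pi^2}\log c\,\log\log c+O(\log c),$$
and we extend this result to every dimension. If the law is uniform and the columns are random, we show that the number of columns needed exceeds $2c/\pi$ by a random quantity of order $\sqrt c$. Its limit law is the supremum of an explicit Gaussian process. Consequently, with the Landau–Widom truncation order and a large sample, the TKRR has asymptotically no smaller worst-case risk than the zero estimator.

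## 1 Introduction

Let $I=[-1,1]$ and let $P$ be the uniform law on $I$. We consider the regression model $Y_i=f^*(X_i)+\varepsilon_i$, $1\le i\le n$, with i.i.d. covariates in $I$ and independent centered noises of variance $\sigma^2$. We use the Sinc kernel and its Shannon number,
$$\mathbb K_c(x,x')=\frac{\sin c(x-x')}{\pi(x-x')},\qquad N_0=\frac{2c}\pi .$$
Let $A_N$ consist of the first $N$ columns of the Gram matrix $B_n=\frac1n[\mathbb K_c(X_i,X_j)]$. The TKRR estimator of [1] is
$$\widehat f_{N,\lambda}=\frac1n\sum_{j=1}^N\widehat\omega_j\,\mathbb K_c(\cdot,X_j),\qquad \widehat{\boldsymbol\omega}=(A_N^*A_N+\lambda I_N)^{-1}A_N^*\boldsymbol Y.$$
The refined truncation order of [1] comes from the formula of Landau and Widom [11] for the eigenvalues of $\mathbb K_c$ on $L^2(I,dx)$:
$$\#\{k:\lambda_k(c)>\epsilon\}=N_0+\frac1{\pi^2}\log\frac{1-\epsilon}{\epsilon}\,\log c+o(\log c).\tag{1}$$
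Formula (1) describes the best subspace for a known law. The TKRR is meant for an unknown law, and its subspace is random. What does each of these two features cost?

Our first main result, Theorem 1, shows that an unknown law costs $(1+o(1))\log^2c/(2\pi^2)$ additional dimensions. Our second, Theorem 2, shows that random columns cost $\Xi\sqrt{N_0}$ additional dimensions, where $\Xi$ is a positive random variable whose law does not depend on the accuracy.

Two lines of earlier work are closest. The first concerns eigenvalues. The refinements of (1) in [3, 10] are for the uniform law. Bounds valid for all laws are obtained from uniform approximation in [6, 16]. Known estimates for prolate functions and their eigenvalues yield in this way an upper bound $N_0+O(\log^2c)$. Theorem 1 shows that the term $\log^2c$ really occurs, and it gives its constant and the next term. Our worst law involves the density $1/(1-x^2)$, which appears up to constants as a universal sampling density in [2].

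The second line concerns the choice of nodes. Melkman [13] showed that well placed translates of $\mathbb K_c$ span an optimal subspace. For random nodes, the sufficient conditions of [4, 5, 14] require at least order $c\log c$ columns or samples. Bonami and Karoui [7] showed that $B_n$ has $N_0(1+o(1))$ significant eigenvalues when the law is uniform and $n/c\to\infty$. We know of no earlier limit law for the number of columns. As in the completeness results [8, 9] for sine processes, we first prove a deterministic criterion and then study a random potential. The potential here lives on a double cover of the plane, because the estimator fits by least squares on $I$.

Section 2 contains the preliminaries. Section 3 treats the unknown law and Section 4 the random columns. Section 5 gives the consequences for the empirical risk, with two examples.

## 2 Preliminaries on the Sinc kernel and its RKHS

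The RKHS $\mathcal H$ of $\mathbb K_c$ consists of the real functions of $L^2(\mathbb R)$ with spectrum in $[-c,c]$. We write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$, $\|\cdot\|_E$ for that of $L^2(E,dx)$, and $\Pi$ for the orthogonal projection on $\mathcal H$. Throughout, $c$ is large, and $C,\gamma$ are positive constants independent of $c$ that may change from line to line.

Every $f\in\mathcal H$ is entire. With $z=x+iy$, we have
$$|f(z)|\le\sqrt c\,e^{c|y|}\|f\|,\qquad e^{-c|y|}f(z)\to0\quad(|z|\to\infty).\tag{2}$$
The $L^2$ norm of $f$ on each of the lines $y=\pm1/c$ lies between $\|f\|/e$ and $e\|f\|$.

Let $p=\lceil5c\rceil$ and let $f_p$ be the Taylor polynomial of $f$ at $0$ of degree $p-1$. We have $|f^{(p)}|\le c^{p+1/2}\|f\|$ on $\mathbb R$, and the Legendre expansion gives $\sup_I|f_p|\le p\|f_p\|_I$. Hence
$$\sup_I|f-f_p|\le e^{-c}\|f\|,\qquad \sup_I|f|\le6c\|f\|_I+e^{-c/2}\|f\|.\tag{3}$$

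For a probability measure $\rho$ on $I$, let $\lambda_{k,\rho}$ be the nonzero eigenvalues of $\mathbb K_c$ on $L^2(\rho)$. They are also those of the quadratic form $\int f^2d\rho$ on $\mathcal H$. Note that $\lambda_{k,P}=\lambda_k(c)/2$. The *distribution free number of degrees of freedom* is
$$\mathcal D(c,\epsilon)=\sup_\rho\#\{k:\lambda_{k,\rho}>\epsilon\}.$$
Since empirical measures are weakly dense, this is also the largest number of eigenvalues above $\epsilon$ that any matrix $B_n$ can have.

The TKRR takes its values in $\mathcal H_N=\operatorname{Span}\{\mathbb K_c(\cdot,X_j):j\le N\}$. We measure the quality of this space by the nonincreasing sequence
$$e_N=\sup_{f\in\mathcal H,\ \|f\|\le1}\ \inf_{h\in\mathcal H_N}\|f-h\|_I^2\in[0,1].$$
Extend functions on $I$ by zero. The orthogonal complement of $\mathcal H_N$ in $L^2(I)$ is then $\mathcal G=\{g:\Pi g(X_j)=0,\ j\le N\}$. Therefore
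$$e_N=\sup\{\|\Pi g\|^2:\ g\in\mathcal G,\ \|g\|=1\}.\tag{4}$$

## 3 Distribution free degrees of freedom

In this section, we obtain matching upper and lower bounds from a single entire function. Put
$$\ell=\log\frac c{\log c},\qquad \mathcal M(\tau)=N_0+\frac{\ell^2}{2\pi^2}+\frac{\ell}{\pi^2}\log\frac1\tau .$$

**Lemma 1.** *Fix $a>0$ and let $c^{-a}\le\tau\le c^a$.*

*(a) There is a set of at most $\mathcal M(\tau)+C\log c$ real points such that $\sup_If^2\le\tau\|f\|^2$ for every $f\in\mathcal H$ vanishing on it.*

*(b) There are a probability measure $\rho_1$ on $I$ and a subspace of $\mathcal H$, of dimension at least $\mathcal M(\tau)-C\log c$, on which $\int f^2d\rho_1\ge(\tau/\ell)\|f\|^2_{\mathbb R\setminus I}$.*

**Proof:** Multiplying $\tau$ by a constant changes $\mathcal M(\tau)$ by $O(\log c)$. So it suffices to prove both inequalities up to constant factors.

*Construction.* Fix a smooth $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $\delta=C_0(\log c)/c$, $I_\delta=\{x:1-x^2\ge2\delta\}$ and
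$$u(x)=\frac12\,\chi\Big(\frac{1-x^2}\delta\Big)\log\frac1{\tau(1-x^2)},$$
with $u=0$ outside $I$. Then $|u|+\delta^2|u''|\le C\log c$. Let $U$ be the Poisson extension of $u$ to both half-planes. Since
$$\partial_yU(x+i0)=\frac1\pi\int_0^\infty\frac{u(x+r)+u(x-r)-2u(x)}{r^2}\,dr,$$
we have $|\partial_yU|\le C(\log c)/\delta\le c/2$ for a large fixed $C_0$. Thus $\varphi=c|y|-U$ is subharmonic. Its Riesz measure $\Delta\varphi/2\pi$ is carried by $\mathbb R$ and has density $m=(c-\partial_yU)/\pi\asymp c$.

We discretize this measure by the classical centroid method, see for example [12]. Partition $\mathbb R$ into intervals $J_k$ of mass one, with centroids $\xi_k$. The distance from $\xi_k$ to either end of $J_k$ is of order $1/c$. Consider
$$E(z)=\sum_k\int_{J_k}\log\frac{|z-\xi_k|}{|z-v|}\,m(v)\,dv.$$
By Taylor's formula, the $k$-th term is $O((c|z-\xi_k|)^{-2})$ when $c|z-\xi_k|$ is large. The Riesz measure of $\varphi+E$ consists of unit masses at the $\xi_k$. Hence $\varphi+E=\log|F|$ for a real entire function $F$, and
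$$|F(z)|\asymp e^{c|y|-U(z)}\min\big(1,\ c\min_k|z-\xi_k|\big).\tag{5}$$

*Number of zeros.* The integral of $\partial_yU$ over $\mathbb R$ is zero, and $\partial_yU(x)=\frac1\pi\int u(v)(x-v)^{-2}dv$ outside $I$. Therefore
$$\int_Im=N_0+\frac2{\pi^2}\int_I\frac{u(x)}{1-x^2}\,dx=N_0+\frac1{\pi^2}\int_\delta^1\log\frac1{\tau v}\,\frac{dv}v+O(\log c)=\mathcal M(\tau)+O(\log c).$$
The same estimate holds for the number of $\xi_k$ in $I$ or in $I_\delta$.

*Proof of (a).* Choose endpoints $a_-<-1$ and $a_+>1$ of the partition within $O(1/c)$ of $I$. Suppose that $f\in\mathcal H$ vanishes at the $\xi_k$ between them. Let $\Gamma$ be the boundary of the two half-strips $\{x\notin(a_-,a_+),\ |y|\le1/c\}$. On $\Gamma$ we have $|U|\le1/2$, so $|F|\asymp1$. Also $\int_\Gamma|f|^2|dz|\le C\|f\|^2$.

Apply Cauchy's formula to $f/F$ outside the half-strips. Large arcs contribute nothing in the limit, by (2) and (5). For $x\in I_\delta$, we get
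$$f(x)^2\le C\,F(x)^2\|f\|^2\int_\Gamma\frac{|dz|}{|z-x|^2}\le C\,\frac{e^{-2u(x)}}{1-x^2}\|f\|^2=C\tau\|f\|^2 .$$
To cover all of $I$, apply this with bandwidth $c'=c+2C_0\log c$ to the function $f(c'x/c)$. The number of points changes by $O(\log c)$.

*Proof of (b).* Take the subspace of the functions $f(x)=F(x)\sum b_k/(x-\xi_k)$, where the sums run over $\xi_k\in I_\delta$. They belong to $\mathcal H$ by (5) and the Paley–Wiener theorem. Outside $I$, we have $|F|\le C$ and $|x-\xi_k|^{-1}\le Cc\int_{J_k}|x-v|^{-1}dv$. Moreover $|f(\xi_k)|\asymp c\,e^{-u(\xi_k)}|b_k|$. Hilbert's integral inequality now gives
$$\|f\|^2_{\mathbb R\setminus I}\le Cc\sum b_k^2\le\frac C\tau\sum\frac{f(\xi_k)^2}{c(1-\xi_k^2)}.$$
The weights $1/(c(1-\xi_k^2))$ have sum $O(\ell)$. Normalizing them defines $\rho_1$. ∎

**Theorem 1.** *Fix $a>0$ and $0<\epsilon_0<1/2$. Uniformly for $c^{-a}\le\epsilon\le\epsilon_0$,*
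$$\mathcal D(c,\epsilon)=\frac{2c}\pi+\frac{\ell^2}{2\pi^2}+\frac\ell{\pi^2}\log\frac1{\epsilon\ell}+O(\log c).$$

**Proof:** For the upper bound, we use the usual comparison of a trace with an interpolation error, as in [15]. Let $V$ be the span of the kernels at the points of Lemma 1(a), with $\tau=\epsilon\ell$. The lemma says that $\operatorname{dist}^2(\mathbb K_c(\cdot,x),V)\le\tau$ in $\mathcal H$ for all $x\in I$. So for every $\rho$, the form $\int f^2d\rho$ has trace at most $\tau$ on $V^\perp$. By the Min-Max principle,
$$\mathcal D(c,\epsilon)\le\dim V+\tau/\epsilon\le\mathcal M(\epsilon\ell)+O(\log c).$$

For the lower bound, let $\eta=1/2-\epsilon_0$ and apply Lemma 1(b) with $\tau=2\epsilon\ell/\eta$. Put $\rho=(1-\eta)P+\eta\rho_1$. Every nonzero $f$ in the subspace of the lemma satisfies
$$\int f^2d\rho\ge\frac{1-\eta}2\|f\|_I^2+2\epsilon\|f\|^2_{\mathbb R\setminus I}>\epsilon\|f\|^2 .$$
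Hence $\mathcal D(c,\epsilon)\ge\mathcal M(\epsilon\ell)-O(\log c)$. ∎

Define $\mathcal D_d(c,\epsilon)$ in the same way for the tensor product Sinc kernel, with the supremum taken over all laws on $I^d$.

**Corollary 1.** *For fixed $d\ge1$ and $0<\epsilon<2^{-d}$,*
$$\mathcal D_d(c,\epsilon)=N_0^d+\frac{d\,N_0^{d-1}}{2\pi^2}\big(\log^2c-4\log c\,\log\log c\big)+O(c^{d-1}\log c).$$

**Proof:** The right-hand side equals $\mathcal M(\ell)^d+O(c^{d-1}\log c)$. Product laws give $\mathcal D_d(c,\epsilon)\ge\mathcal D(c,\epsilon^{1/d})^d$, which is the lower bound. Next, take $V$ as above with $\tau=\ell$. The squared distance from the tensor kernel at any point of $I^d$ to $V^{\otimes d}$ is at most $(c/\pi)^d-(c/\pi-\ell)^d$. The trace argument gives $\mathcal D_d(c,\epsilon)\le(\dim V)^d+O(c^{d-1}\ell)$. ∎

## 4 Truncation order with random columns

We first show that the sign of one potential decides whether $e_N$ is close to $0$ or to $1$. We then find the probability of each case.

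### 4.1 Green potentials of the nodes

For nodes $X_1,\dots,X_N\in(-1,1)$, put
$$\mu=\sum_{j=1}^N\delta_{X_j}-N_0P,\qquad L=\sqrt c\,\log^3c.$$
We use the following two hypotheses. They are verified for random nodes in Section 4.3.

$\mathbf H_1$: The nodes are at distance at least $c^{-3}$ from each other and from $(\pi/c)\mathbb Z$.

$\mathbf H_2$: $-\sqrt{c|J|}\,\log c\le\mu(J)\le\sqrt c\,\log c$ for every interval $J\subset I$.

We work in the coordinate $w=s+i\theta$ given by $z=\tanh(w/2)$. This map has period $2\pi i$. It sends the strip $|\theta|<\pi$ conformally onto $\Omega=\mathbb C\setminus\{x\in\mathbb R:|x|\ge1\}$, and the strip $0<\theta<2\pi$ onto the complement of $I$ in the Riemann sphere. Its inverse on $(-1,1)$ is $t(x)=\log\frac{1+x}{1-x}$. From
$$y=\frac{\sin\theta}{\cosh s+\cos\theta},\qquad z-\tanh\frac t2=\frac{\sinh((w-t)/2)}{\cosh(w/2)\cosh(t/2)},$$
we obtain
$$|y|\ge\tfrac12|\sin\theta|\,e^{-|s|},\qquad \operatorname{dist}(z,I)\ge|\sin(\theta/2)|\,e^{-|s|}.\tag{6}$$

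For $k=1,2$, the Green function of the strip $|\theta|<k\pi$ and the potential of $\mu$ are
$$G_k(w)=\log\Big|\coth\frac w{4k}\Big|=\operatorname{artanh}\frac{\cos(\theta/2k)}{\cosh(s/2k)},\qquad U_k(w)=\int G_k(w-t(x))\,d\mu(x).$$
Thus $\Delta U_k=-2\pi\mu$ in this strip, with measures transported by $t$. Also $U_k$ tends to zero at the boundary of the strip and as $|s|\to\infty$, and $U_2$ is harmonic for $0<\theta<4\pi$. In $\Omega$ we have $\Delta(c|y|)=2\pi N_0P$. Consequently,
$$\Delta(U_k-c|y|)=-2\pi\sum_j\delta_{t(X_j)}\qquad\text{for }|\theta|<\pi.\tag{7}$$

**Lemma 2.** *Under $\mathbf H_2$, for real $s$,*
$$U_1(s)\ge-C(1+|s|)\sqrt c\,(\log c)\,e^{-|s|/2},\qquad U_2(s)\ge-Le^{-|s|/4}.$$
*Moreover, $|U_2|\le L$ for $\pi/3\le\theta\le5\pi/3$, and $|U_2|\le1$ for $|\theta-2\pi|\le1/c$.*

**Proof:** The interval $J_{s,r}=\{x:|t(x)-s|<r\}$ satisfies
$$|J_{s,r}|\le\min(2,\ 4e^{-|s|}\sinh r).\tag{8}$$
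By Fubini's theorem,
$$U_k(s)=\int_0^\infty\frac{\mu(J_{s,r})}{2k\sinh(r/2k)}\,dr.$$
Insert $\mathbf H_2$ and (8), and split the integral at $r=1+|s|$. This gives the first two bounds. For fixed $\theta$, the function $G_2(s+i\theta)$ has constant sign and is monotone in $|s|$. The same decomposition gives $|U_2(w)|\le|G_2(i\theta)|\sup_J|\mu(J)|$, which proves the other two. ∎

**Lemma 3.** *Under $\mathbf H_1$ and $\mathbf H_2$, every $h=\sum_{j=1}^N\omega_j\mathbb K_c(\cdot,X_j)$ satisfies $\|h\|+\sum|\omega_j|\le e^L\|h\|_I$.*

**Proof:** Let $\zeta_j=(\pi/c)(j-\lfloor N/2\rfloor)$ and
$$F_j(z)=\frac{\sin cz}{z-\zeta_j}\prod_{i\ne j}\frac{z-X_i}{z-\zeta_i}\in\mathcal H .$$
By $\mathbf H_2$, the $\zeta_i$ lie in $[-2,2]$, and the counting functions of the $X_i$ and the $\zeta_i$ differ by $O(\sqrt c\log c)$. For any $z$, the function $v\mapsto\log\max(|z-v|,c^{-3})$ has variation $O(\log c)$ on $[-2,2]$. Integrating by parts, the logarithm of the modulus of the product is $O(\sqrt c\log^2c)=o(L)$ on the line $y=1/c$. By $\mathbf H_1$, the same holds at $z=X_j$.

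Hence $\|F_j\|\le e^{o(L)}|F_j(X_j)|$. Since $\langle h,F_j\rangle=\omega_jF_j(X_j)$, we get $\sum|\omega_j|\le e^{o(L)}\|h\|$. Then $\|h\|^2=\sum\omega_jh(X_j)$ gives $\|h\|\le e^{o(L)}\sup_I|h|$. We conclude by (3). ∎

### 4.2 A deterministic criterion

The functions below continue only approximately from one sheet of the $z$-plane to the next. We need a maximum principle that tolerates this. For $5\pi/3<\theta_*\le7\pi/3$, let
$$\Sigma_1=\{|\theta|\le\tfrac{2\pi}3\},\qquad\Sigma_2=\{\tfrac\pi3\le\theta\le\tfrac{5\pi}3\},\qquad\Sigma_3=\{\tfrac{4\pi}3\le\theta\le\theta_*\}.$$

**Lemma 4.** *Let $u_i\ge0$ be bounded and continuous on $\Sigma_i$, with $\log u_i$ subharmonic inside, and let $u_1$ be even in $\theta$. Suppose that $|u_i-u_{i+1}|\le M$ on $\Sigma_i\cap\Sigma_{i+1}$ for $i=1,2$, and that $u_3\le M$ on $\theta=\theta_*$. Then $u_1\le2^{16}M$.*

**Proof:** By the three lines theorem, $m_i(\theta)=\sup_s\log_2\max(u_i/M,1)$ is convex. On the overlaps, $|m_i-m_{i+1}|\le1$. Since $m_1$ is even, it is nondecreasing on $[0,2\pi/3]$. So the increment of $m_2$ over $[\pi/3,2\pi/3]$ is at least $-2$. By convexity, the same holds for the next three intervals of length $\pi/3$. The increment of $m_3$ over $[4\pi/3,5\pi/3]$ is then at least $-4$, and $m_3(5\pi/3)\le m_3(\theta_*)+8=8$. Going back, $m_2(5\pi/3)\le9$, $m_2(2\pi/3)\le15$ and $m_1(2\pi/3)\le16$. ∎

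To control the ends of the strips, we use the harmonic weight
$$W(w)=c^{0.45}\cosh(s/5)\cos(\theta/5).$$
For $|\theta|\le7\pi/3$, we have $W\ge\gamma c^{0.45}e^{|s|/5}$. The weighted arithmetic-geometric mean inequality gives $ce^{-|s|}+c^{0.45}e^{|s|/5}\ge c^{13/24}$. Together with (6), this yields
$$W\ge c^{0.4}+|s|\ \text{ on each }\Sigma_i,\qquad 2c|y|+W\ge c^{0.54}+|s|\ \text{ on the overlaps}.\tag{9}$$

**Proposition 1.** *Fix $\eta>0$ and assume $\mathbf H_1$ and $\mathbf H_2$. For $c\ge c_0(\eta)$, the following hold.*

*(a) If $U_2(s)\ge\eta\sqrt c\,e^{-|s|/4}$ for all real $s$, then $e_N\le\exp(-c^{1/50})$.*

*(b) If $U_2(s)\le-\eta\sqrt c$ for some real $s$, then $e_N>1-\exp(-c^{1/3})$.*

**Proof of (a):** Let $g\in\mathcal G$ with $\|g\|=1$, and let $f=\Pi g$. Outside $I$,
$$f=e^{icz}\Phi_--e^{-icz}\Phi_+,\qquad\Phi_\pm(z)=\frac1{2\pi i}\int_I\frac{e^{\pm icv}g(v)}{z-v}\,dv,\qquad|\Phi_\pm|\le\frac1{\operatorname{dist}(z,I)}.$$

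*Step 1: away from the endpoints.* Take $\theta_*=2\pi-1/c$ and
$$u_1=|f|\,e^{-c|y|+U_2-W},\qquad u_2=u_3=|\Phi_+|\,e^{U_2-W}.$$
Since $f$ vanishes at the nodes, $u_1$ is continuous, and $\log u_1$ is subharmonic by (7). The function $\Phi_+$ is holomorphic for $0<\theta<2\pi$. The $u_i$ are bounded by (2), (6) and (9). On $\Sigma_1\cap\Sigma_2$ we have $y>0$, so (6), (9) and Lemma 2 give
$$|u_1-u_2|\le|\Phi_-|\,e^{-2cy+L-W}\le1.$$
On $\theta=\theta_*$, we have $u_3\le Cc\,e^{|s|-W}\le1$. Lemma 4 shows that
$$|f|\le Ce^{c|y|-U_2+W}\quad\text{on }\Sigma_1.\tag{10}$$
Let $s_0=\frac1{10}\log c$. For real $|s|\le s_0$, we have $W\le c^{0.47}$ and $U_2\ge\eta c^{0.475}$. So $|f|\le\exp(-c^{0.47})$ there.

*Step 2: near the endpoints.* By symmetry, we treat only $s\ge s_0$. The function $U_2$ is nonnegative and harmonic for $0<\theta<2\pi$. In this strip, the harmonic measure of $[s-1,s+1]$ seen from $s+i\pi$ is a positive constant. Hence $U_2(s\pm i\pi)\ge\gamma\sqrt c\,e^{-|s|/4}$. These are the boundary values of the bounded harmonic function $U_2-U_1$ on $|\theta|<\pi$. Therefore $U_2-U_1\ge\gamma\sqrt c\,e^{-|s|/4}$ for $|\theta|\le\pi/2$.

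By (7), the function $v=\log(|f|/\sqrt c)-c|y|+U_1$ is subharmonic for $|\theta|<\pi$. By (2) we have $v\le U_1$, so the maximum principle gives $v\le0$. By (10) and the last paragraph, $v\le-\gamma c^{0.475}$ on the segment $s=s_0$, $|\theta|\le\pi/2$.

On the half-strip $s\ge s_0$, $|\theta|\le\pi$, consider the harmonic function
$$\psi=\tfrac12\operatorname{Re}\big(e^{-(w-s_0)/2}+e^{-3(w-s_0)/2}\big).$$
It vanishes for $\theta=\pm\pi$ and equals $\cos\theta\cos(\theta/2)$ for $s=s_0$. Hence $v\le-\gamma c^{0.475}\psi$, and $v(s)\le-\gamma c^{0.525}e^{-s/2}$ for real $s\ge s_0$. Combining this with the bound for $U_1$ in Lemma 2 and with Step 1, we get
$$|f(x)|\le\sqrt c\,\exp(-\gamma c^{1/40})\qquad\text{for }|x|\le1-1/c.$$

In the disc $|z-1|<3/c$ we have $|f|\le e^3\sqrt c$. Slit this disc along $[1-3/c,1-1/c]$. By scaling, the slit has harmonic measure at least $\gamma$ at each point of $(1-1/c,1]$. The two constants theorem gives $\sup_I|f|\le C\sqrt c\exp(-\gamma c^{1/40})$. Finally, $\|f\|^2=\langle f,g\rangle\le\sqrt2\sup_I|f|$, and (a) follows from (4).

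**Proof of (b):** The function $U_2$ is lower semicontinuous on $\mathbb R$ and vanishes at infinity. It therefore attains its minimum $-m\le-\eta\sqrt c$ at some $s_*=t(X_0)$, where $X_0$ is not a node. Lemma 2 gives $e^{|s_*|/4}\le L/m$, so $W(s_*)\le c^{0.46}$. By the minimum principle,
$$U_2\ge-m\Big(1-\frac\theta{2\pi}\Big)\qquad\text{for }0\le\theta\le2\pi.\tag{11}$$
Suppose, for a contradiction, that $e_N\le1-\exp(-c^{1/3})$.

*Step 1: duality.* By (4), $\|g-\Pi g\|^2\ge\exp(-c^{1/3})\|g\|^2$ on $\mathcal G$. So the functional $g-\Pi g\mapsto\Pi g(X_0)$ is well defined, and its norm is at most $\exp(c^{1/3})$. It is represented by a real function $q\perp\mathcal H$ with $\|q\|\le\exp(c^{1/3})$. Then $q-\mathbb K_c(\cdot,X_0)$ is orthogonal to $\mathcal G$. This means that, almost everywhere on $I$,
$$q=h:=\sum_{j=0}^N\omega_j\mathbb K_c(\cdot,X_j),\qquad\omega_0=1.$$
Lemma 3, applied to $h-\mathbb K_c(\cdot,X_0)$, gives $\sum|\omega_j|\le e^{2L}$.

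*Step 2: continuation.* Write $F^\#(z)=\overline{F(\bar z)}$ and define
$$R(z)=\frac1{2\pi i}\sum_{j=0}^N\frac{\omega_je^{-icX_j}}{z-X_j},\qquad\text{so that}\qquad h=e^{icz}R+e^{-icz}R^\#.$$
The spectrum of $q$ avoids $(-c,c)$. Hence $q=2\operatorname{Re}(e^{icx}Q)$, where $Q$ belongs to the Hardy space $H^2$ of the upper half-plane and $|Q|\le\|q\|\,y^{-1/2}$.

The function $e^{icz}Q-h/2$ has purely imaginary boundary values on $I$. By reflection, $Q$ extends holomorphically to $\Omega$, with $h=e^{icz}Q+e^{-icz}Q^\#$. Thus $S=e^{icz}(R-Q)$ satisfies $S^\#=-S$. In particular,
$$|(R-Q)(z)|=e^{-2c|y|}\,|(R-Q)(\bar z)|\qquad(y<0).\tag{12}$$
The reflection formula and (6) also give $|Q|\le C'e^{|s|/2}|\sin\theta|^{-1/2}$ for $0<|\theta|\le5\pi/6$, with $C'$ depending on $c$. Averaging over discs of radius $\pi/6$ shows that $e^{-|s|/2}Q$ is bounded on $\Sigma_1$. By periodicity, it is bounded on $\Sigma_3$ too.

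*Step 3: the maximum principle.* Take $\theta_*=2\pi+1/c$, $\widetilde U=U_2+G_2(\cdot-s_*)$ and
$$u_1=|S|\,e^{c|y|-\widetilde U-W},\qquad u_2=|R|\,e^{-\widetilde U-W},\qquad u_3=|Q|\,e^{-\widetilde U-W}.$$
The poles of $S$ are simple and lie among $X_0,\dots,X_N$. So $u_1$ is continuous, and $\log u_1$ is subharmonic by (7). The functions $R$ and $Q$ are holomorphic on $\Sigma_2$ and $\Sigma_3$, respectively. The $u_i$ are bounded by Step 2 and (9), and $u_1$ is even in $\theta$.

Let $M=\exp(c^{1/3}+5m/6)$. We check the three remaining conditions of Lemma 4, using (6), (9) and Lemma 2.

- On $\Sigma_1\cap\Sigma_2$ we have $y>0$, and (11) gives $|u_1-u_2|\le|Q|\,e^{5m/6-W}\le M$.
- On $\Sigma_2\cap\Sigma_3$ we have $y<0$, and (12) gives $|u_2-u_3|\le Ce^{2L+|s|}\,e^{-2c|y|+L-W}\le1$.
- On $\theta=\theta_*$ we have $y\ge e^{-|s|}/(3c)$ and $\widetilde U\ge-2$. Hence $u_3\le C\sqrt c\,\|q\|\,e^{|s|/2-W}\le M$.

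Therefore $u_1\le CM$. On the other hand, $S$ has residue $1/(2\pi i)$ at $X_0$, while $e^{-G_2(w)}\sim|w|/8$ near $0$ and $t'\ge2$. So $u_1(s_*)\ge e^{m-W(s_*)}/(8\pi)$. It follows that $m/6\le c^{0.46}+c^{1/3}+C$. This contradicts $m\ge\eta\sqrt c$. ∎

### 4.3 The limit law

We first compute the potential of the uniform law:
$$\overline G(s):=\int G_2(s-t(x))\,dP(x)=\frac\pi{\sqrt2}\,\frac{\cosh(s/4)}{\cosh(s/2)}\asymp e^{-|s|/4}.\tag{13}$$
To see this, consider the real part of $\frac\pi{\sqrt2}\frac{\cosh(w/4)}{\cosh(w/2)}+\frac{i\pi}2\tanh\frac w2$ for $0\le\theta\le2\pi$. It is bounded, because the poles at $i\pi$ cancel, and it vanishes for $\theta=2\pi$. Its even extension has Laplacian $-2\pi P$, so it is the Green potential of $P$.

Thus $\kappa_s(x)=G_2(s-t(x))/\overline G(s)$ is a probability density with respect to $P$. Let $Z$ be the centered Gaussian process with covariance
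$$\mathbb E\,Z(s)Z(s')=\int\kappa_s\kappa_{s'}\,dP-1,\qquad\text{and let}\qquad\Xi=\sup_{s\in\mathbb R}Z(s).$$

**Theorem 2.** *The process $Z$ has a bounded continuous version, and $\Xi>0$ almost surely. Let the $X_j$ be i.i.d. with law $P$, and let $N=N_0+(\beta+o(1))\sqrt{N_0}$, where $\mathbb P(\Xi=\beta)=0$. Then, as $c\to\infty$,*
$$\mathbb P\big(e_N\le e^{-c^{1/50}}\big)\to\mathbb P(\Xi<\beta),\qquad\mathbb P\big(e_N>1-e^{-c^{1/3}}\big)\to\mathbb P(\Xi>\beta).\tag{14}$$
*Consequently, for any $\epsilon=\epsilon(c)$ in $[e^{-c^{1/50}},\,1-e^{-c^{1/3}}]$, the truncation order $N^*=\min\{N:e_N\le\epsilon\}$ satisfies*
$$\frac{N^*-2c/\pi}{\sqrt{2c/\pi}}\ \longrightarrow\ \Xi\qquad\text{in distribution}.$$

**Proof:** The level set $J(s,v)=\{\kappa_s>v\}$ is the interval $J_{s,r}$ with $G_2(r)=v\overline G(s)$. Since $G_2(r)^4\sinh r$ is bounded, (8) and (13) give
$$P(J(s,v))\le Cv^{-4},\qquad\text{uniformly in }s.\tag{15}$$
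Let $\mathbb B(J)$ be the increment over $J$ of a Brownian bridge associated with $P$. By Hölder continuity, $|\mathbb B(J)|/P(J)^{1/3}$ is almost surely bounded. Hence
$$Z(s)=\int_0^\infty\mathbb B(J(s,v))\,dv=\int\kappa_s\,d\mathbb B$$
converges uniformly in $s$ and defines a bounded continuous version. The integral $\int G_2(s-t)\,ds$ does not depend on $t$, so $\int\overline G(s)Z(s)\,ds=0$. Since $Z(0)\ne0$ almost surely, we get $\Xi>0$.

Let $\alpha=N^{-1/2}(NP-\sum_{j\le N}\delta_{X_j})$ and $Z_N(s)=\int\kappa_s\,d\alpha$. Then
$$U_2(s)=\overline G(s)\big(N-N_0-\sqrt N\,Z_N(s)\big).\tag{16}$$
For any interval $J$, Chernoff's bound for the lower tail of a binomial variable reads
$$\mathbb P\big(\alpha(J)>r\sqrt{P(J)}\big)\le e^{-r^2/2}.\tag{17}$$

*The hypotheses.* A union bound shows that $\mathbf H_1$ fails with probability $O(1/c)$. The upper bound in $\mathbf H_2$ holds with probability tending to one, by Donsker's theorem. The lower bound is trivial if $c|J|\le\log^2c$. Otherwise, shrink $J$ to an interval $J'$ with endpoints in $c^{-1}\mathbb Z$, so that $\mu(J)\ge\mu(J')-1$. Then apply (17) with $r=\frac12\log c$ to the $O(c^2)$ such intervals. So both hypotheses hold with probability tending to one.

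*Upper bound for $\sup Z_N$.* By (17), the probability that $\alpha(J)>rP(J)^{1/3}$ for some dyadic subinterval of $I$ is at most $\sum_l2^l\exp(-r^22^{l/3}/2)$. Every open interval is a disjoint union of dyadic intervals, with at most two of each length. Hence $\alpha(J)\le T_NP(J)^{1/3}$ for all open intervals, where $T_N$ is bounded in probability. By (15), for every $b>0$,
$$\sup_sZ_N(s)\le\sup_s\int_0^b\alpha(J(s,v))\,dv+CT_Nb^{-1/3}.$$
The first term on the right is a Lipschitz functional of the empirical process in the uniform norm. By Donsker's theorem, it converges in law to the same functional of $\mathbb B$. The latter tends to $\Xi$ as $b\to\infty$. Thus, for $\eta>0$,
$$\liminf\mathbb P\big(\sup_sZ_N(s)<\beta-\eta\big)\ge\mathbb P(\Xi<\beta-\eta).$$
On this event, (13) and (16) give the assumption of Proposition 1(a), with $\gamma\eta$ in place of $\eta$. Letting $\eta\to0$, the first probability in (14) has lower limit at least $\mathbb P(\Xi<\beta)$.

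*Lower bound for $\sup Z_N$.* For a finite set $E\subset\mathbb R$, the central limit theorem gives
$$\liminf\mathbb P\big(\max_EZ_N>\beta+\eta\big)\ge\mathbb P\big(\max_EZ>\beta+\eta\big).$$
On this event, (16) gives the assumption of Proposition 1(b), with a constant depending on $E$ and $\eta$. Let $E$ increase to a dense set and let $\eta\to0$. The second probability in (14) then has lower limit at least $\mathbb P(\Xi>\beta)$.

The two events in (14) are disjoint and the two lower bounds add up to one. This proves (14). The last assertion follows because $\{N^*\le N\}=\{e_N\le\epsilon\}$. ∎

**Remark 1.** The truncation orders at the two extreme accuracies are ordered and have the same limit law. So $e_N$ falls from nearly $1$ to nearly $0$ within $o(\sqrt c)$ columns, in probability. The exponents $1/50$ and $1/3$ are not optimized. Theorem 2 covers only the uniform law, and we have no closed form for the distribution function of $\Xi$.

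## 5 Empirical risk error and examples

Let $\|\phi\|_n^2=\frac1n\sum_{i\le n}\phi(X_i)^2$. Given the design, the worst-case empirical risk of the TKRR is
$$\mathcal R_{N,\lambda}=\sup_{f^*\in\mathcal H,\ \|f^*\|\le1}\mathbb E_\varepsilon\|\widehat f_{N,\lambda}-f^*\|_n^2 .$$

**Corollary 2.** *In the setting of Theorem 2, fix $\sigma>0$ and $a\ge4$, and let $c^4\le n\le c^a$.*

*(a) With probability $\mathbb P(\Xi<\beta)+o(1)$, we have $\mathcal R_{N,\lambda}\le(1+o(1))\sigma^2N_0/n$ for all $0<\lambda\le e^{-3L}$.*

*(b) With probability $\mathbb P(\Xi>\beta)+o(1)$, we have $\mathcal R_{N,\lambda}\ge\frac12-o(1)$ for all $\lambda>0$.*

**Proof:** Consider the empirical Gram matrix of the first $p=\lceil5c\rceil$ Legendre polynomials, normalized in $L^2(P)$. Its expected squared Frobenius distance to the identity is at most $p^3/n\to0$. For $\phi=f^*-h$ with $\|f^*\|\le1$ and $h\in\mathcal H_N$, Lemma 3 gives $\|\phi\|\le1+e^L(1+\|\phi\|_I)$. So by (3), with probability tending to one and uniformly in $\phi$,
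$$\|\phi\|_n=(2^{-1/2}+o(1))\|\phi\|_I+O(e^{-c/2}).$$
Since $\widehat f_{N,\lambda}\in\mathcal H_N$, the inequality in (b) holds on the second event of (14).

On the first event, let $h$ be the projection of $f^*$ on $\mathcal H_N$ in $L^2(I)$. The mean of the estimator minimizes the ridge criterion for noiseless data. Comparing it with $h$ and using Lemma 3, its squared bias is at most
$$\|f^*-h\|_n^2+\lambda ne^{2L}=o(1/n).$$
Its variance is at most $\sigma^2N/n$, because the smoothing matrix is a contraction of rank at most $N$. This gives (a). ∎

Part (a) uses a very small $\lambda$ and makes no claim about numerical stability.

**Example 1:** For $c^4\le n\le c^a$, the refined truncation order of [1] is $N_0+O(\log^2c)$. This corresponds to $\beta=0$. Since $\Xi>0$, with probability tending to one the worst-case risk is at least $\frac12-o(1)$ for every $\lambda$. This is the asymptotic worst-case risk of the zero estimator. The risk bound in [1] is stated under an additional hypothesis on the size of the expansion coefficients. Corollary 2 shows that the resulting rule cannot extend to the whole unit ball of $\mathcal H$.

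**Example 2:** An order $N_0+O(\log^2c)$ does suffice if the centers are placed in advance. For $n\le c^a$, let $V$ be the span of the kernels at the points of Lemma 1(a), with $\tau=1/n$. Then
$$\dim V\le\frac{2c}\pi+\frac{\ell^2}{2\pi^2}+\frac{\ell\log n}{\pi^2}+O(\log c).$$
If $\|f^*\|\le1$, the difference between $f^*$ and its orthogonal projection on $V$ vanishes at the centers. It is therefore at most $n^{-1/2}$ on $I$. Hence least squares on $V$ has empirical risk at most $(1+\sigma^2\dim V)/n$ for every design in $I$, with no assumption on its law.
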